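# Localizing the Polar: Generalization Bounds for Parallel Homogeneous Networks with a Dimension-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadipatri, Haeffele, Agterberg and Vidal bound the generalization error of a parallel positively homogeneous network by an optimization error plus $\tilde O(\sqrt{RD/N})$. Here $R$ is the width, $D$ is the number of parameters per factor, and $N$ is the sample size. Norm-based arguments remove $R$, but uniform convergence cannot remove $D$. We prove a master theorem in which only the factors that nearly attain the population polar contribute. When the first layer has biases and weight decay $\lambda$, we bound the metric entropy of these factors independently of the input dimension $n$. This holds for every Lipschitz-concentrated input distribution, with no structural assumption on the labels. At solutions of the convex relaxation, the rate $\sqrt{n/N}$ thus improves to $\tilde O\big(\frac1{\lambda\sqrt N}+\frac n{\lambda N}\big)$, and the second term is necessary. For two-layer ReLU networks with Gaussian inputs and a Lipschitz regression function, the same rate holds at every network that is optimal within a ball of vanishing radius.

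## 1 INTRODUCTION

A norm-based generalization bound treats a trained network as an arbitrary member of a norm ball. It must therefore pay for every direction in which a single neuron could fit the noise. For ridge regression this is wasteful, since the dimension $n$ enters the generalization error of the trained predictor only through $n/(\lambda N)$. We show that wide nonlinear networks behave in the same way, although their regularizer is not strongly convex in function space.

**Related work.** Building on Haeffele and Vidal (2017), Tadipatri et al. (2025, Theorem 2) prove that stationary points of the regularized empirical risk satisfy
$$\text{generalization error}\ \lesssim\ \lambda\,\Omega(f^*)\,(\text{empirical polar}-1)+\tilde O\big(\sqrt{RD/N}\big).\tag{1}$$
Convex-hull arguments (Neyshabur et al., 2015; Bach, 2017) and vector contraction (Maurer, 2016) give the width-free rate $\sqrt{D/N}$ over a ball of the regularizer. Size-independent bounds (Golowich et al., 2018) scale with the norm of the input, so they also give $\sqrt{n/N}$ for standardized data. For two-layer ReLU networks, Wang and Lin (2021) obtain the estimation error $\tilde O(\min\{Rn/N,\sqrt{n/N}\})$. The minimax exponents of Parhi and Nowak (2023) tend to $1/2$ as $n$ grows. For wide networks in high dimension, the benchmark is therefore $\sqrt{n/N}$.

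Sharper results use more structure. Strongly convex regularizers give rates of order $1/(\lambda N)$ (Bousquet and Elisseeff, 2002; Sridharan et al., 2008). Dual certificates localize solutions around a finite, separated target (Duval and Peyré, 2015; Akiyama and Suzuki, 2021; Butucea et al., 2022; Zhou and Ge, 2024). For Gaussian multi-index models, weight decay aligns the first layer with the relevant subspace (Mousavi-Hosseini et al., 2023). Tsikouras et al. (2025) show that trainable biases force this alignment at second-order stationary points of the population risk. Their idea of trading input randomness for a bias is the closest precursor of our argument.

We also use fixed-point localization (Bartlett et al., 2005). Our packing argument is related to decompositions of a measure into pieces of small covariance (Eldan, 2020), and it uses the stability condition of deterministic annealing (Rose et al., 1990).

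**Paper contributions.**

- Theorem 2 applies in the generality of (1). It has no width and no additive optimization error, and it replaces $D$ by the complexity of the nearly active factors.
- Theorem 1 is the main new ingredient. For networks with first-layer biases and weight decay, it bounds the entropy of the nearly active factors with no dependence on $n$. It needs neither Gaussian inputs nor a teacher network.
- Theorem 3 replaces the polar condition by local optimality for two-layer ReLU networks with Gaussian inputs.
- Proposition 2 shows that the remaining term $n/(\lambda N)$ cannot be removed.

**Outline.** Section 2 sets up the problem, and Section 3 studies the population convex program. Section 4 states the master theorem, and Section 5 applies it. All proofs are in the supplementary material.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $P,P_N$ for population and sample means. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. Let
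$$\|Z\|_\psi=\inf\{t>0:\mathbb E e^{|Z|^2/t^2}\le2\}.$$
The covering number $\mathcal N(\mathcal B,\rho)\ge1$ refers to $\|\cdot\|_\psi$ for functions and to $|\cdot|$ for matrices, with arbitrary centers. Put
$$\mathcal I(\mathcal B)=1+\int_0^\infty\sqrt{\log\mathcal N(\mathcal B,\rho)}\,d\rho .$$
The constants $c,C$ and those hidden in $\lesssim$ depend only on $C_0,C_X,\beta$ below, and $\tilde O$ also hides logarithms. We assume that suprema can be taken over countable subfamilies, as they can when the factors are continuous in their parameters.

## 2 PROBLEM FORMULATION

We observe $N\ge3$ independent copies of $(X,Y)\sim\mu$, with inputs in $\mathbb R^n$ and predictions in $\mathbb R^m$. A network $W=(W_1,\dots,W_R)$ of any width $R$ has output and regularizer
$$f=\sum_j\phi(W_j),\qquad \Theta(W)=\sum_j\theta(W_j).$$
Its population and empirical objectives are
$$\mathsf{NC}_\mu(W)=P\ell(Y,f(X))+\lambda\Theta(W),\qquad \mathsf{NC}_{\mu_N}(W)=P_N\ell(Y,f(X))+\lambda\Theta(W).$$
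The quantity to be bounded is
$$G(f)=\mathsf{NC}_\mu(W)-\mathsf{NC}_{\mu_N}(W)=(P-P_N)\,\ell(Y,f(X)).$$

## 3 CONVEX BOUNDS FOR LEARNING

**Assumption 1 (Homogeneity).** We have $\theta\ge0$. For some $k>0$, scaling a fixed block of parameters by $t\ge0$ multiplies both $\phi$ and $\theta$ by $t^k$. The set of *atoms* $\mathcal A=\{\phi(W):\theta(W)\le1\}$ is bounded at each input.

Every network can then be written as $f=\sum_j\theta_ja_j$, with $\theta_j=\theta(W_j)$ and $a_j\in\mathcal A$. Let $\Omega$ be the gauge of the closed convex hull of $\mathcal A$ in $L^2(\mu)$. Define
$$\mathsf C_\mu(f)=P\ell(Y,f(X))+\lambda\Omega(f),$$
and define $\mathsf C_{\mu_N}$ in the same way with $P_N$.

**Assumption 2 (Loss and scale).** The function $\ell(y,\cdot)$ is convex with a $1$-Lipschitz gradient $\nabla\ell$. The objective $\mathsf C_\mu$ has a minimizer $f^*$, and
$$M\ge\max\big\{\lambda,\ \Omega(f^*),\ \|\nabla\ell(Y,0)\|_\psi,\ \big\||\ell(Y,0)|^{1/2}\big\|_\psi\big\}.$$

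**Assumption 3 (Atoms).** Every atom has $\|a\|_\psi\le C_0$. For some $D\ge1$, we have $\log\mathcal N(\mathcal A,\rho)\le D\log(e/\rho)$ for $0<\rho\le1$.

Sub-Gaussian data and Lipschitz factors with bounded parameters, as in Tadipatri et al., give Assumption 3 with $D=\tilde O(\dim\mathcal W)$, where $\mathcal W$ is the parameter space of one factor. We consider networks with $\Theta(W)\le M$. This is the bounded regularization in their Assumption 6 and Appendix D.

Define the population certificate, the *slack* of an atom, and the set of *nearly active* atoms by
$$h=-\tfrac1\lambda\,\mathbb E[\nabla\ell(Y,f^*(X))\mid X],\qquad \mathrm{sl}(a)=1-[\langle h,a\rangle_\mu]_+,\qquad \mathcal A(s)=\{a\in\mathcal A:\mathrm{sl}(a)\le s\}.$$
We measure the quality of optimization by
$$\omega(W)=\frac{[\mathsf{NC}_{\mu_N}(W)-\mathsf C_{\mu_N}(f^*)]_+}{\lambda M}.$$

**Proposition 1 (Convex bounds).** *Under Assumptions 1–3, the following hold.*

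1. *$\langle h,a\rangle_\mu\le1$ on $\mathcal A$, $\ \langle h,f^*\rangle_\mu=\Omega(f^*)$, and $\|h\|_\mu\lesssim M/\lambda$.*
2. *Every network satisfies $\lambda\sum_j\theta_j\,\mathrm{sl}(a_j)\le\mathsf{NC}_\mu(W)-\mathsf C_\mu(f^*)$. For the squared loss, $\frac12\|f-f^*\|_\mu^2$ may be added to the left side.*
3. *Almost surely, every stationary point of $\mathsf{NC}_{\mu_N}$ satisfies $\omega\le[\Omega^\circ_N-1]_+$, where the empirical polar is*
$$\Omega^\circ_N=\sup_{a\in\mathcal A}P_N\big\langle-\tfrac1\lambda\nabla\ell(Y,f(X)),\,a(X)\big\rangle.$$

Parts 1 and 2 are standard duality, and part 3 is the empirical gap of Tadipatri et al. By part 2, a well-trained network puts most of its weight on $\mathcal A(s)$ for a small $s$. We next show that this set is small under an architectural condition.

**Assumption 4 (First layer with biases and weight decay).** The input satisfies $\mathbb EX=0$, $\mathrm{Cov}(X)\preceq I$, and $\|F(X)-\mathbb EF(X)\|_\psi\le C_X$ for every $1$-Lipschitz $F:\mathbb R^n\to\mathbb R$. For some $\beta\in(0,1)$,
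$$\mathcal A=\big\{x\mapsto T(Ax+b):\ T\in\mathcal T,\ A\in\mathbb R^{p\times n},\ b\in\mathbb R^p,\ |A|^2+\beta|b|^2\le1\big\}.\tag{2}$$
Each $T\in\mathcal T$ is a $1$-Lipschitz map $\mathbb R^p\to\mathbb R^m$ that is positively homogeneous of degree one. In the supremum norm on the unit ball, $\mathcal T$ has log-covering numbers at most $q\log(e/\rho)$ for $\rho\le1$.

The condition on $X$ is the Lipschitz concentration assumed by Tadipatri et al., in standardized units. The condition $\beta<1$ says that biases are penalized somewhat less than weights. Assumption 4 implies Assumption 3 with $D\lesssim q+pn$.

For example, take the two-layer factor $u[v^\top x+b]_+$ with $\theta=\frac12(|u|^2+|v|^2+\beta b^2)$. It has $p=1$ and $q\lesssim m$. Deep ReLU factors with $\theta=(|A|^2+\beta|b|^2)^{1/2}\prod_{l\ge2}|W_l|$ also qualify. Up to a logarithm of the depth, $q$ is then the number of weights above the first layer.

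**Theorem 1 (Entropy of the nearly active atoms).** *Suppose Assumption 4 holds. Let $h\in L^2(\mu)$ be any function with $\langle h,a\rangle_\mu\le1$ on $\mathcal A$, and put $K=\max\{1,\|h\|_\mu\}$. Let $\mathcal K(s)$ be the set of matrices $A$ that occur in (2) with slack at most $s$. For $0<\rho\le1$ with $\rho\ge C\sqrt s$,*
$$\log\mathcal N(\mathcal K(s),\rho)\lesssim\frac{K^2p(m+p)}{\rho^2}\,\log\frac{eK(m+p)}\rho .\tag{3}$$
*Consequently $\mathcal I(\mathcal A(s))^2\le d_0+d_1\min\{s,1\}$ for all $s\ge0$, where*
$$d_0=C\big(q+K^2p(m+p)\log^3(en)\big),\qquad d_1=Cpn.\tag{4}$$

**Remarks:** Take scalar ReLU atoms and $X\sim N(0,I_n)$. Biases are necessary: without them, $h\equiv\sqrt{2\pi}$ is feasible and makes every unit vector $v$ active. The power of $K$ is also optimal. Indeed, $h=\sqrt{2\pi}\sum_{i\le k}(x_i^2-1)$ has $K^2=4\pi k$, and
$$\langle h,[v^\top x+b]_+\rangle_\mu=|v|^{-1}e^{-b^2/(2|v|^2)}\sum_{i\le k}v_i^2 .$$
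So $h$ is feasible, and the whole unit sphere of $\mathbb R^k$ is active.

## 4 STATISTICAL BOUNDS

Let $d$ be any concave nondecreasing function on $[0,\infty)$ with $d(s)\ge\mathcal I(\mathcal A(s))^2$. For $\delta\in(0,1)$ and a sufficiently large constant $C$, put
$$\mathcal E(s)=CM^2\sqrt{\frac{(d(s)+\log(N/\delta))\log N}N},\qquad s_*=\min\{s\ge1/N:\ \mathcal E(s)\le\lambda Ms\}.$$

**Theorem 2 (Localized Master Theorem).** *Suppose Assumptions 1–3 hold and $N\ge(D+\log(N/\delta))\log N$. With probability at least $1-\delta$, every network of every width with $\Theta(W)\le M$ satisfies*
$$|G(f)|\le\mathcal E(\max\{s_*,\omega\}),\qquad \mathsf{NC}_\mu(W)-\mathsf C_\mu(f^*)\le\lambda M\omega+\mathcal E(\max\{s_*,\omega\}).$$
*If $d(s)=d_0+d_1\min\{s,1\}$ with $d_0,d_1\ge1$, then*
$$\mathcal E(\max\{s_*,\omega\})\ \lesssim\ M^2\sqrt{\frac{\big(d_0+d_1\min\{\omega,1\}+\log(N/\delta)\big)\log N}N}\ +\ \frac{M^3d_1\log N}{\lambda N}.\tag{5}$$
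*Under Assumption 4, (5) holds with the values (4), where $K\lesssim M/\lambda$.*

**Remarks:**

- The choice $d\equiv CD$ is always allowed. It recovers the known width-free rate, which already removes $R$ and the optimization error from (1). The new content is the localization.
- At a stationary point, the polar excess $\Omega^\circ_N-1$ now multiplies a dimension under the square root. In (1) it is a separate term that does not decay with $N$.
- A global minimizer at width $R$ has $\mathbb E\,\omega\lesssim M/(\lambda R)$ (Appendix A). The bound therefore improves with the width.

## 5 APPLICATIONS

Table 1 summarizes the bounds on $|G(f)|$. It omits logarithms and treats $M,m,p,q$ as constants. In every row, (1) gives an optimization error plus $\sqrt{Rn/N}$, and the norm-based bounds give $\sqrt{n/N}$.

**Table 1: Generalization error at arbitrary width.**

| Setting | Bound proved here |
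|---|---|
| Assumption 4, arbitrary sub-Gaussian labels | $\frac1{\lambda\sqrt N}+\frac n{\lambda N}+\sqrt{\frac{\omega n}N}$ |
| Bias-free ReLU, Gaussian inputs, any teacher of width $R^*$ | $\sqrt{\frac{R^*}N}+\frac{R^*n}{\lambda N}+\sqrt{\frac{\omega R^*n}N}$ |
| Locally optimal ReLU networks with biases, Gaussian inputs, $1$-Lipschitz target | $\frac1{\lambda\sqrt N}+\frac n{\lambda N}$ |

**Networks with biases:** The master theorem also gives a faster prediction rate.

**Corollary 1.** *In Theorem 2, suppose Assumption 4 holds, and regard $M,m,p,q$ as constants. With probability at least $1-\delta$, every network with $\Theta\le M$ and $\omega=0$ satisfies*
$$|G(f)|=\tilde O\Big(\frac K{\sqrt N}+\frac n{\lambda N}\Big).$$
*Suppose further that the loss is squared and that $g=\mathbb E[Y\mid X]$ has a dual certificate $h_0$ of norm $O(1)$. This means that $\langle h_0,a\rangle_\mu\le1$ on $\mathcal A$ and $\langle h_0,g\rangle_\mu=\Omega(g)$. Then, for $\lambda=(n/N)^{1/3}$, these networks satisfy*
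$$\|f-g\|_\mu^2=\tilde O\big((n/N)^{2/3}+N^{-1/2}\big).$$

**Remarks:** A minimizer of $\mathsf{NC}_{\mu_N}$ over all networks with $\Theta\le M$ has $\omega=0$. The certificate $h_0$ may be degenerate, and $g$ may have infinite width. The first bound beats $\sqrt{n/N}$ when $n\gg K^2$ and $\lambda\gg\sqrt{n/N}$. This includes every fixed $\lambda$ in the regime $1\ll n\ll N$, up to logarithms.

**Bias-free ReLU networks:** The next setting is that of Corollary 2 of Tadipatri et al., with rescaled inputs. Here the homogeneity of the teacher takes the place of the biases.

**Corollary 2.** *Let $X\sim N(0,I_n)$, let the loss be squared, and take $\phi=u[v^\top x]_+$ and $\theta=\frac12(|u|^2+|v|^2)$. Suppose Assumption 2 holds and $\mathbb E[Y\mid X]$ is any such network of width $R^*\ge1$. Then Theorem 2 applies with*
$$D\lesssim m+n,\qquad d_0=C(m+R^*),\qquad d_1=CR^*n.$$

**Remarks:** The constants are universal. They do not depend on the angles between the teacher's neurons or on their signs.

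**Locally optimal networks:** Making the polar small can be computationally hard. For Gaussian inputs, a local condition suffices. Consider the squared loss and
$$f(x)=U[Ax+b]_+,\qquad\Theta=\tfrac12\big(|U|^2+|A|^2+\beta|b|^2\big),\qquad 0<\beta<1,$$
where $A\in\mathbb R^{R\times n}$ now collects the whole first layer.

**Theorem 3 (No polar condition).** *Let $X\sim N(0,I_n)$, and let $M\ge\max\{\lambda,\|Y\|_\psi\}$. Suppose that $g=\mathbb E[Y\mid X]$ is Lipschitz, with Jacobian $\nabla g$, and that $N\ge(m+n+\log(N/\delta))\log N$. Let $J_1,\dots,J_n$ be the eigenvalues of $J=\mathbb E[\nabla g^\top\nabla g]$, and put*
$$d_\lambda=\sum_i\min\Big\{1,\frac{J_i}{\lambda^2}\Big\},\qquad\varepsilon^2=\frac{(m+n+\log(1/\delta))\log N}N,\qquad r=\frac{CM^{3/2}\varepsilon\sqrt{\log N}}\lambda .$$
*With probability at least $1-\delta$, the following holds for all widths. If $\Theta\le M$ and no change of $(A,b)$ of norm at most $r$ decreases $\mathsf{NC}_{\mu_N}$, then*
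$$|G(f)|\lesssim M^2\sqrt{\frac{(m+d_\lambda+\log(1/\delta))\log^3N}N}+\frac{M^3\varepsilon^2\log N}\lambda .$$

**Remarks:** We have $d_\lambda\le\min\{\operatorname{rank}J,\ m\,\mathrm{Lip}(g)^2/\lambda^2\}$. The network may be far from globally optimal. The radius $r$ tends to zero as $N$ grows, but infinitesimal local optimality is not covered.

**A lower bound:** The dependence on $n$ in Corollary 1 is optimal up to logarithms.

**Proposition 2.** *Let $n\ge C$, $N\ge Cn$ and $\sqrt{n/N}\le\lambda\le1$. There is a problem satisfying Assumptions 1–4, with $m=p=K=1$ and $q,M\lesssim1$, for which the following holds with probability at least $0.4$. Every global minimizer of $\mathsf{NC}_{\mu_N}$ has $\Theta\le M$ and $G(f)\ge cn/(\lambda N)$.*

## 6 CONCLUSIONS

The convex relaxation identifies which factors a trained network can use, and only those factors contribute to its generalization error. With biases and weight decay, their complexity is essentially independent of the input dimension, which then enters at the rate $1/N$.

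Theorem 1 does not cover attention heads whose queries are constrained but not penalized. For those we have verified only $d\lesssim D$. We have also not determined the best dependence on $m$ and $p$.

# Supplementary Materials

## A CONVEX BOUNDS FOR LEARNING

### A.1 Proof of Proposition 1

By the definition of $\Omega$, there are deterministic finite networks $f_k$ with $\Theta\le\Omega(f^*)$ that converge to $f^*$ almost everywhere. They converge at all sample points almost surely, and Fatou's lemma gives $\|f^*\|_\psi\le C_0M$.

*Part 1.* For $t>0$ we have $\Omega(f^*+ta)\le\Omega(f^*)+t$. Minimality of $f^*$ then gives $\langle h,a\rangle_\mu\le1$ as $t\downarrow0$. Differentiating $\mathsf C_\mu(tf^*)$ at $t=1$ gives $\langle h,f^*\rangle_\mu=\Omega(f^*)$. The norm bound follows from $|\nabla\ell(Y,f^*)|\le|\nabla\ell(Y,0)|+|f^*|$.

*Part 2.* Convexity of the loss and part 1 give
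$$\mathsf{NC}_\mu(W)-\mathsf C_\mu(f^*)\ge-\lambda\langle h,f-f^*\rangle_\mu+\lambda\Theta-\lambda\Omega(f^*)=\lambda\sum_j\theta_j\big(1-\langle h,a_j\rangle_\mu\big),$$
and $1-\langle h,a_j\rangle_\mu\ge\mathrm{sl}(a_j)$. For the squared loss, the term dropped by convexity is $\frac12\|f-f^*\|_\mu^2$.

*Part 3.* Stationarity along the scaling of each factor gives $\lambda\Theta=-P_N\langle\nabla\ell(Y,f),f\rangle$. By convexity,
$$P_N\ell(Y,f_k)\ge P_N\ell(Y,f)+P_N\langle\nabla\ell(Y,f),f_k-f\rangle\ge\mathsf{NC}_{\mu_N}(W)-\lambda\,\Omega^\circ_N\,\Omega(f^*).$$
Let $k\to\infty$ and use $\Omega(f^*)\le M$. ∎

The remark on width in Section 4 follows from Maurey's sampling argument. Write $f_k=\sum_j\theta_ja_j$, sample $R$ atoms with probabilities proportional to $\theta_j$, and give each the weight $\sum_j\theta_j/R$. The result is unbiased for $f_k$. By smoothness, its expected empirical loss exceeds that of $f_k$ by at most $\frac M{2R}P_N\sum_j\theta_j|a_j|^2$. Fatou's lemma now gives $\mathbb E\,\omega\lesssim M/(\lambda R)$.

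### A.2 Proof of Theorem 1

The first step shows that a distribution on nearly active atoms cannot spread its variance thinly over many directions. If it did, the fluctuation of $AX$ would act as noise independent of the data, and a random bias would produce the same noise at a lower cost.

**Lemma 1 (Decoupling).** *Let $\pi$ be a finitely supported distribution on triples $(T,A,b)$ as in (2), all with slack at most $s<1$. Put $\bar A=\mathbb E_\pi A$, $\Xi=A-\bar A$ and $V=\mathbb E_\pi|\Xi|^2$. Suppose that $\mathbb E_\pi|\Xi x|^2\le\kappa^2|x|^2$ for all $x$, where $0<\kappa\le\frac12$. Then*
$$V\le C_1\Big(s+K\kappa\sqrt{m+p\log(1/\kappa)}\Big).$$

*Proof.* Let $X'$ be an independent copy of $X$, and define
$$H(z,x)=\mathbb E_\pi T(z+b+\Xi x),\qquad\bar H(z)=\mathbb EH(z,X'),\qquad\Delta(z,x)=H(z,x)-\bar H(z).$$
The function $x\mapsto H(\bar Ax,x)$ is the $\pi$-average of the atoms. Hence
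$$\mathbb E\langle h(X),H(\bar AX,X)\rangle\ge1-s.$$

By homogeneity, feasibility of $h$ gives $\langle h,T(A'\,\cdot+b')\rangle_\mu\le(|A'|^2+\beta|b'|^2)^{1/2}$ for all $A',b'$. Apply this with $A'=\bar A$ and $b'=b+\Xi X'$. Since $\mathbb EX'=0$ and $\mathrm{Cov}(X')\preceq I$, Jensen's inequality yields
$$\mathbb E\langle h(X),\bar H(\bar AX)\rangle\le\big(|\bar A|^2+\beta\,\mathbb E_\pi|b|^2+\beta V\big)^{1/2}\le\big(1-(1-\beta)V\big)^{1/2}\le1-\tfrac{1-\beta}2V.$$
The second step uses $|\bar A|^2=\mathbb E_\pi|A|^2-V$. Subtracting the two estimates and applying Cauchy–Schwarz gives
$$\tfrac{1-\beta}2V\le s+K\big(\mathbb E|\Delta(\bar AX,X)|^2\big)^{1/2}.\tag{6}$$

The map $\Delta$ is $2$-Lipschitz in $z$ and $\kappa$-Lipschitz in $x$, and $\mathbb E\Delta(z,X)=0$ for each fixed $z$. Let $\mathcal Z$ be a $\kappa$-net of the ball of radius $1/\kappa$ in $\mathbb R^p$, with at most $(3/\kappa^2)^p$ points. Every $z\in\mathbb R^p$ lies within $\kappa+[|z|-1/\kappa]_+\le\kappa(1+|z|^2)$ of $\mathcal Z$. Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\mathbb R^m$, with at most $5^m$ points. Then
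$$|\Delta(\bar AX,X)|\le2\max_{z\in\mathcal Z,\,u\in\mathcal U}|\langle u,\Delta(z,X)\rangle|+2\kappa\big(1+|\bar AX|^2\big).$$

By Lipschitz concentration, each variable in the maximum has $\psi$-norm at most $C_X\kappa$. The maximum therefore has second moment $\lesssim\kappa^2(m+p\log(1/\kappa))$. Summing over rows gives $\|\bar AX\|_\psi\le C_X|\bar A|\le C_X$, so $\mathbb E|\bar AX|^4\lesssim1$. Substituting these bounds into (6) proves the lemma. ∎

*Proof of Theorem 1.* Fix $0<\rho\le1$ with $16C_1s\le\rho^2$, where we take $C_1\ge1$. Put
$$\Lambda=\log\frac{eK(m+p)}\rho,\qquad\kappa=\frac{c\rho^2}{K\sqrt{(m+p)\Lambda}},\qquad\gamma=\frac p{\kappa^2}.$$
We have $\log(1/\kappa)\le\log(1/c)+C\Lambda$. So for small enough $c$, the bound of Lemma 1 is at most $\rho^2/8$.

*Local packing.* Let $A_1,\dots,A_k\in\mathcal K(s)$ be $\rho$-separated, and fix a triple of slack at most $s$ for each. The function
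$$\Phi(B)=\sum_i e^{-\gamma|A_i-B|^2/2}$$
vanishes at infinity, so it attains its maximum at some $B_0$. Let $\pi_i=e^{-\gamma|A_i-B_0|^2/2}/\Phi(B_0)$.

The Hessian of $\log\Phi$ at $B_0$ is $-\gamma I+\gamma^2\,\mathrm{Cov}_\pi(\operatorname{vec}A)$, and it is negative semidefinite. Thus $\mathrm{Cov}_\pi(\operatorname{vec}A)\preceq I/\gamma$. Summing over the $p$ rows gives $\mathbb E_\pi|\Xi x|^2\le\kappa^2|x|^2$.

Lemma 1 now gives $V\le\rho^2/8$. On the other hand,
$$V=\tfrac12\sum_{i,j}\pi_i\pi_j|A_i-A_j|^2\ge\tfrac{\rho^2}2\big(1-\max_i\pi_i\big).$$
So some $\pi_i$ is at least $\frac34$, which forces $\Phi(B_0)\le\frac43$. Hence $\Phi\le\frac43$ everywhere. Evaluating $\Phi$ at the center of any ball of radius $2\rho$ shows that the ball contains at most $\frac43e^{2\gamma\rho^2}$ of the $A_i$.

*Covering.* Take a maximal $\rho$-separated subset of $\mathcal K(s)$ inside each ball of a $2\rho$-cover. This gives
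$$\log\mathcal N(\mathcal K(s),\rho)\le\log\mathcal N(\mathcal K(s),2\rho)+\frac{CK^2p(m+p)\Lambda}{\rho^2}.$$
One ball of radius $1$ covers $\mathcal K(s)$. Summing over the radii $\rho,2\rho,4\rho,\dots$ proves (3).

*The entropy integral.* For triples in (2),
$$\|T(AX+b)-T'(A'X+b')\|_\psi\lesssim|A-A'|+|b-b'|+\sup_{|z|\le1}|T(z)-T'(z)|.$$
Hence $\mathcal I(\mathcal A(s))\lesssim\sqrt{q+p}+\mathcal I(\mathcal K(s))$. If $K(m+p)\ge n$, the volume bound $\mathcal I(\mathcal K(s))^2\lesssim pn$ already gives (4).

Otherwise let $\rho_0=\min\{1,\,C\sqrt s+n^{-1/2}\}$. Above $\rho_0$ use (3), where now $\Lambda\lesssim\log(en)$. Below $\rho_0$ use
$$\mathcal N(\mathcal K(s),\rho)\le\mathcal N(\mathcal K(s),\rho_0)\,(3\rho_0/\rho)^{pn}.$$
Integrating gives
$$\mathcal I(\mathcal K(s))\lesssim K\sqrt{p(m+p)}\,\log^{3/2}(en)+\rho_0\sqrt{pn}.$$
Since $\rho_0^2\,pn\lesssim p+pn\min\{s,1\}$, this proves (4). ∎

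## B STATISTICAL BOUNDS

We use three published results. Below, $\epsilon_i$ are independent signs and $\boldsymbol\epsilon_i$ are independent vectors of independent signs.

**(a) Contraction** (Maurer, 2016). For $L$-Lipschitz maps $g_i:\mathbb R^m\to\mathbb R$,
$$\mathbb E\sup_f\sum_i\epsilon_ig_i(f(x_i))\le\sqrt2\,L\;\mathbb E\sup_f\sum_i\langle\boldsymbol\epsilon_i,f(x_i)\rangle.$$

**(b) Concentration** (Bousquet, 2002). Let $Z=\sup_g|(P-P_N)g|$, over a class with $|g|\le b$ and $Pg^2\le v^2$. Then $Z\lesssim\mathbb EZ+v\sqrt{t/N}+bt/N$ with probability at least $1-e^{-t}$.

**(c) Chaining** (Dirksen, 2015). Let $(Z_a)$ be indexed by a subset $\mathcal B\ni0$ of the unit $\psi$-ball, with $Z_0=0$.

- If $\|Z_a-Z_{a'}\|_\psi\lesssim\|a-a'\|_\psi$, then $\sup_a|Z_a|\lesssim\mathcal I(\mathcal B)+\sqrt t$ with probability at least $1-2e^{-t}$.
- If, for every $u>0$ and all $a,a'$, we have $|Z_a-Z_{a'}|\lesssim(\sqrt{Nu}+u)\|a-a'\|_\psi$ with probability at least $1-2e^{-u}$, then
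$$\mathbb E\sup_a|Z_a|\lesssim\sqrt N\,\mathcal I(\mathcal B)+\int_0^1\log\mathcal N(\mathcal B,\rho)\,d\rho.$$

### B.1 Uniform Convergence on a Convex Hull

**Lemma 2.** *Let the loss satisfy the smoothness and tail conditions of Assumption 2. Let $\mathcal B\ni0$ satisfy $\sup_{a\in\mathcal B}\|a\|_\psi\lesssim1$ and $\log\mathcal N(\mathcal B,\rho)\lesssim D\log(e/\rho)$ for $\rho\le1$. Suppose $t\ge1$ and $(D+t)\log N\lesssim N$. With probability at least $1-Ce^{-t}$,*
$$\sup_{f\in M\operatorname{conv}\mathcal B}|G(f)|\lesssim M^2\sqrt{\frac{(\mathcal I(\mathcal B)^2+t)\log N}N}.$$

*Proof.* Rescaling $\mathcal B$ and $M$ by a constant, we may assume $\|a\|_\psi\le1$ on $\mathcal B$. Write $\mathcal I=\mathcal I(\mathcal B)$, so that $\mathcal I^2\lesssim D$. Bernstein's inequality handles $(P-P_N)\ell(Y,0)$, so we may subtract this term and assume $\ell(y,0)=0$.

Let $\xi=\nabla\ell(Y,0)$ and $\tau=4M\sqrt{\log N}$, and let $\Pi_\tau$ be the projection onto the ball of radius $\tau$. Define
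$$\ell_\tau(Y,z)=\ell(Y,\Pi_\tau z)\,\mathbf 1\{|\xi|\le\tau\}.$$

*The truncated loss.* The function $\ell_\tau$ is $2\tau$-Lipschitz in $z$, and $|\ell_\tau|\le\min\{2\tau^2,(|\xi|+|z|)|z|\}$. Symmetrization, (a), and linearity over the convex hull give
$$\mathbb E\sup_f|(P-P_N)\ell_\tau(Y,f)|\lesssim\frac{\tau M}N\,\mathbb E\sup_{a\in\mathcal B}\sum_i\langle\boldsymbol\epsilon_i,a(X_i)\rangle.$$

For $e=a-a'$ and $u^2\|e\|_\psi^2\le2$,
$$\mathbb E\exp\big(u\langle\boldsymbol\epsilon,e(X)\rangle\big)\le\mathbb E\exp\big(u^2|e(X)|^2/2\big)\le\exp\big(u^2\|e\|_\psi^2/2\big).$$
So the second part of (c) applies to the process on the right. For $\rho\ge1/N$ we have $\log\mathcal N(\mathcal B,\rho)\lesssim N$, and the radii below $1/N$ contribute $O(1)$ to the integral. Therefore $\int_0^1\log\mathcal N(\mathcal B,\rho)\,d\rho\lesssim\sqrt N\,\mathcal I$.

By (b), with probability at least $1-e^{-t}$,
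$$\sup_f|(P-P_N)\ell_\tau(Y,f)|\lesssim M^2\Big(\mathcal I\sqrt{\tfrac{\log N}N}+\sqrt{\tfrac tN}+\tfrac{t\log N}N\Big).\tag{7}$$

*The remainder.* The difference $\ell-\ell_\tau$ vanishes unless $\max\{|\xi|,|z|\}>\tau$. Hence
$$|\ell(Y,z)-\ell_\tau(Y,z)|\le32\big([|\xi|-\tau/2]_+^2+[|z|-\tau/2]_+^2\big).$$
The right side is convex in $z$, so it suffices to bound its means at $z=Ma(X)$ with $a\in\mathcal B$. Put
$$Z_a=\Big(\sum_i\big[|a(X_i)|-2\sqrt{\log N}\big]_+^2\Big)^{1/2}.$$

Let $E_i$ be the event $\max\{|a(X_i)|,|a'(X_i)|\}>2\sqrt{\log N}$, which has probability at most $4N^{-4}$. Then $(Z_a-Z_{a'})^2\le\sum_i|e(X_i)|^2\mathbf 1_{E_i}$. Independence and Cauchy–Schwarz give
$$\mathbb E\exp\frac{(Z_a-Z_{a'})^2}{2\|e\|_\psi^2}\le\big(1+\sqrt8\,N^{-2}\big)^N\le3.$$
The first part of (c) yields $\sup_aZ_a^2\lesssim\mathcal I^2+t$ with probability at least $1-2e^{-t}$. Taking $a'=0$ also gives $\mathbb EZ_a^2\lesssim1$. The same computation applies with $\xi/M$ in place of $a$.

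Thus $(P+P_N)|\ell-\ell_\tau|\lesssim M^2(\mathcal I^2+t)/N$ uniformly in $f$. Adding (7) and using $(D+t)\log N\lesssim N$ proves the lemma. ∎

### B.2 Proof of Theorem 2

Concavity gives $d(us)\le u\,d(s)$ and $\mathcal E(us)\le\sqrt u\,\mathcal E(s)$ for $u\ge1$. In particular $s_*$ exists, and $\mathcal E(s)\le\lambda Ms$ for all $s\ge s_*$.

*A localized dictionary.* For a network with $\Theta\le M$, put $\bar s=M^{-1}\sum_j\theta_j\,\mathrm{sl}(a_j)\in[0,1]$. For $s>0$, let
$$\mathcal B_s=\{0\}\cup\bigcup_{k\ge0}2^{-k}\mathcal A(2^ks).$$
Let $k_j$ be the least $k\ge0$ with $\mathrm{sl}(a_j)\le2^ks$. Then $2^{k_j}\le1+2\,\mathrm{sl}(a_j)/s$. So if $\bar s\le s$,
$$f=\sum_j\theta_j2^{k_j}\,\big(2^{-k_j}a_j\big)\in3M\operatorname{conv}\mathcal B_s.$$

At radius $\rho$, the pieces with $2^{-k}\le\rho/C_0$ lie in a single ball. Covering the other pieces separately gives, for $\rho\le C_0$,
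$$\sqrt{\log\mathcal N(\mathcal B_s,\rho)}\le\sqrt{\log\big(2+\log_2(C_0/\rho)\big)}+\max_k\sqrt{\log\mathcal N\big(\mathcal A(2^ks),2^k\rho\big)}.$$
So $\mathcal B_s$ satisfies the hypotheses of Lemma 2. Bounding the maximum by a sum and integrating,
$$\mathcal I(\mathcal B_s)\lesssim\sum_{k\ge0}2^{-k}\sqrt{d(2^ks)}\lesssim\sqrt{d(s)}.$$

Take $t=\log(CN/\delta)$. Apply Lemma 2, with $3M$ in place of $M$, to $\mathcal B_s$ for $s=2^i/N$ and $0\le i\le\lceil\log_2N\rceil$. Apply it also to $\{0,f^*/M\}$. If the constant in $\mathcal E$ is large enough, then with probability at least $1-\delta$ every network with $\Theta\le M$ satisfies
$$|G(f)|+|G(f^*)|\le\tfrac12\,\mathcal E(\max\{\bar s,s_*\}).\tag{8}$$

*The fixed point.* By part 2 of Proposition 1 and the definition of $\omega$,
$$\lambda M\bar s\le\mathsf{NC}_\mu(W)-\mathsf C_\mu(f^*)\le\lambda M\omega+G(f)-G(f^*).\tag{9}$$
If $\bar s>s_*$, then (8) bounds the right side by $\lambda M\omega+\lambda M\bar s/2$, so $\bar s\le2\omega$. In all cases, therefore, $\max\{\bar s,s_*\}\le2\max\{\omega,s_*\}$. Substituting this into (8) and (9) proves the first two claims.

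*The affine case.* Here $\mathcal E(s)\le\alpha_0+\alpha_1\sqrt s$, where $\alpha_0=\mathcal E(0)$ and $\alpha_1=CM^2\sqrt{d_1\log N/N}$.

If $s_*>1/N$, then $\mathcal E(s_*)=\lambda Ms_*$, which gives $\mathcal E(s_*)\le2\alpha_0+\alpha_1^2/(\lambda M)$. If $s_*=1/N$, then $\mathcal E(s_*)\le\alpha_0+\alpha_1/\sqrt N\lesssim\alpha_0+\alpha_1^2/(\lambda M)$, because $\lambda\le M$. Adding $\mathcal E(\omega)$ proves (5).

The last claim follows from Theorem 1 and part 1 of Proposition 1. ∎

## C APPLICATIONS

### C.1 Proof of Corollary 1

The first claim is (5) with the values (4) and $\omega=0$.

For the squared loss, $h=(g-f^*)/\lambda$. Both $h$ and $h_0$ are feasible, so
$$\langle h_0,g\rangle_\mu=\Omega(g)\ge\langle h,g\rangle_\mu,\qquad\langle h,f^*\rangle_\mu=\Omega(f^*)\ge\langle h_0,f^*\rangle_\mu.$$
Adding these gives $\langle h_0-h,h\rangle_\mu\ge0$. Hence $\|h\|_\mu\le\|h_0\|_\mu=O(1)$, so $K=O(1)$ and $\|f^*-g\|_\mu=O(\lambda)$. Part 2 of Proposition 1 and Theorem 2 give
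$$\|f-f^*\|_\mu^2=\tilde O\big(N^{-1/2}+n/(\lambda N)\big).$$
Now take $\lambda=(n/N)^{1/3}$ and use the triangle inequality. ∎

### C.2 Proof of Corollary 2

Let $S$ be a subspace of dimension $k$, with $1\le k\le R^*$, that contains the teacher's input weights. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the functions of $x_S$ that are positively homogeneous of degree one. Then $\Pi g=g$.

*Projecting an atom.* Take $a=u[v^\top x]_+$ with $|u|,|v|\le1$, and put $y=|v-v_S|$. Write $x_S=r_0\vartheta$, where $r_0\sim\chi_k$ and $\vartheta$ is a unit vector. Then $\Pi a=r_0\,\mathbb E[r_0a\mid\vartheta]/k$. Weighting the law $\chi_k$ by $r_0^2/k$ gives $\chi_{k+2}$. Therefore
$$\Pi a(x)=\mathbb E\,u[V^\top x]_+,\qquad V=v_S+yZ/\varrho,$$
where $Z\sim N(0,I_S)$ and $\varrho\sim\chi_{k+2}$ are independent. Since $\mathbb E\varrho^{-2}=1/k$, we have $\mathbb E|V|^2=|v|^2\le1$.

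So $\Omega(\Pi a)\le\mathbb E|V|\le1$, and $\Pi$ does not increase $\Omega$. It follows that
$$\mathsf C_\mu(\Pi f^*)\le\mathsf C_\mu(f^*)-\tfrac12\|f^*-\Pi f^*\|_\mu^2.$$
Thus $f^*=\Pi f^*$ and $h=\Pi h$, and so $\langle h,a\rangle_\mu=\langle h,\Pi a\rangle_\mu\le\mathbb E|V|$.

*Growth of the slack.* For $y>0$, let $\zeta=\varrho\,v_S^\top Z/y-(\varrho^2-k-2)$. Then $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2=(k+2)\big(|v_S|^2/y^2+2\big)\le(2k+4)/y^2.$$
Integration by parts in $Z$ and in $\varrho$ gives
$$\mathbb E\,\zeta|V|=\mathbb E\big\langle v_S+yZ/\varrho,\ V/|V|\big\rangle=\mathbb E|V|.$$
By Cauchy–Schwarz, $(\mathbb E|V|)^2\le\big(1-(\mathbb E|V|)^2\big)(2k+4)/y^2$. Hence $\mathrm{sl}(a)\ge1-\mathbb E|V|\ge cy^2/k$.

Every atom of $\mathcal A(s)$ therefore has $|v-v_S|\lesssim\sqrt{k\min\{s,1\}}$. Covering $u$, $v_S$ and $v-v_S$ separately gives $\mathcal I(\mathcal A(s))^2\lesssim m+k+kn\min\{s,1\}$. ∎

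### C.3 Proof of Theorem 3

Write $\tilde x=(x,1)$. Let $u_j$ be the columns of $U$, and let $w_j$ be the rows of $(A,b)$.

**Step 1: increments of $G$.** Let $\zeta$ range over $Y/M$ and the functions $u'[w''\cdot\tilde x]_+$ with $|u'|,|w''|\le1$. We claim that, with probability at least $1-\delta/2$, we have $P_N(|\tilde X|^2+|Y|^2/M^2)\lesssim n$ and
$$\Big|(P-P_N)\,\langle\zeta,u\rangle\big([w\cdot\tilde X]_+-[w'\cdot\tilde X]_+\big)\Big|\lesssim\varepsilon\Big(|w-w'|+\frac{|w|+|w'|}N\Big)\tag{10}$$
for all $\zeta$, all $|u|\le1$ and all $w,w'$.

The first bound follows from Bernstein's inequality. For (10), homogeneity lets us assume $\max\{|w|,|w'|\}=1$. For fixed parameters, the summand has sub-exponential norm $\lesssim|w-w'|$. Apply Bernstein's inequality on an $N^{-3}$-net of the parameters, whose log-cardinality is $\lesssim(m+n)\log N$. The summand is $C(|\tilde X|^2+|Y|^2/M^2)$-Lipschitz in the parameters, so leaving the net costs $\lesssim nN^{-3}\le\varepsilon/N$. This proves the claim.

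Let $W'=(U,A',b')$ have output $f'$, and let $e=|(A',b')-(A,b)|$. Then
$$G(f')-G(f)=(P-P_N)\big\langle\tfrac12(f+f')-Y,\ f'-f\big\rangle.$$
Expand both arguments over the neurons and apply (10). Since $\Theta\le M$, Cauchy–Schwarz gives
$$|G(f')-G(f)|\lesssim\varepsilon\big(M+\sqrt M\,e\big)\big(\sqrt M\,e+M/N\big).\tag{11}$$

**Step 2: local optimality confines the first layer.** Put
$$\eta=M\varepsilon,\qquad B=\eta^2(J+\eta^2I)^{-1},\qquad Q=\operatorname{tr}(ABA^\top),\qquad\rho=C_*M^{3/2}\varepsilon/\lambda.$$
Note that $0\prec B\preceq I$ and $BJB\preceq\eta^2B$. We show that $Q\le\rho^2$ if the constant $C_*$ is large enough.

Suppose that $Q>\rho^2$. Then $\rho^2<2M$. Let $t=\rho^2/Q$ and $\Gamma=I-tB$, and for an independent $Z\sim N(0,I_n)$ set
$$A'=A\Gamma,\qquad b'=b+A(I-\Gamma^2)^{1/2}Z.$$
Since $tB\preceq I-\Gamma^2\preceq2tB$, the size $e$ of this change satisfies $\|e\|_\psi\lesssim\rho$. Moreover,
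$$\mathbb E_Z\Theta(W')-\Theta(W)=-\tfrac{1-\beta}2\operatorname{tr}\big(A(I-\Gamma^2)A^\top\big)\le-\tfrac{1-\beta}2\rho^2.$$

We have $f'(X)=f(X')$, where $X'=\Gamma X+(I-\Gamma^2)^{1/2}Z$ is standard Gaussian. The expected change in the population loss is therefore $\mathbb E\langle g(X),f(X)-f(X')\rangle$. Let $X_\tau$ be standard Gaussian, jointly Gaussian with $X$, with cross-covariance $I-\tau tB$. Gaussian interpolation gives
$$\mathbb E\langle g(X),f(X)-f(X')\rangle=t\int_0^1\mathbb E\operatorname{tr}\big(\nabla f(X_\tau)\,B\,\nabla g(X)^\top\big)\,d\tau.$$
Almost everywhere, $\nabla f=U\Sigma A$ for a diagonal matrix $\Sigma$ with entries in $\{0,1\}$. The last display is thus at most
$$t\,|U|\,\big(\operatorname{tr}(ABJBA^\top)\big)^{1/2}\le t\sqrt{2M}\,\eta\sqrt Q\le\sqrt2\,M^{3/2}\varepsilon\rho.$$
Combining these estimates with (11),
$$\mathbb E_Z\,\mathsf{NC}_{\mu_N}(W')-\mathsf{NC}_{\mu_N}(W)\le-\tfrac{1-\beta}2\lambda\rho^2+CM^{3/2}\varepsilon\rho+CM^2/N.\tag{12}$$

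Take the radius $r$ to be a large constant multiple of $\rho\sqrt{\log N}$, so that $e>r$ has probability at most $N^{-2}$. The objective is nonnegative, and $\mathsf{NC}_{\mu_N}(W)\lesssim M^2n\le M^2N$. By local optimality, the left side of (12) is then at least $-CM^2/N$.

Since $M^2/N\le M^3\varepsilon^2/\lambda$, dividing (12) by $M^3\varepsilon^2/\lambda$ gives $\frac{1-\beta}2C_*^2\le C(C_*+1)$, with $C$ independent of $C_*$. This is false for large $C_*$. Hence $Q\le\rho^2$.

**Step 3: conclusion.** For $w=(v,b_0)\in\mathbb R^{n+1}$, let $\|w\|_*^2=|w|^2+M\rho^{-2}\,v^\top Bv$. Step 2 gives $\sum_j\|w_j\|_*^2\lesssim M$, so $\sum_j|u_j|\,\|w_j\|_*\lesssim M$. Thus $f\in CM\operatorname{conv}\mathcal B$ for the deterministic class
$$\mathcal B=\{u[w\cdot\tilde x]_+:\ |u|\le1,\ \|w\|_*\le1\}.$$

The squared semi-axes of the ellipsoid $\{\|w\|_*\le1\}$ sum to
$$\sigma^2\lesssim1+\sum_i\min\Big\{1,\frac{J_i+\eta^2}{\lambda^2}\Big\}\le1+d_\lambda+\frac{nM^2\varepsilon^2}{\lambda^2}.$$
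By Sudakov's inequality, its log-covering number at radius $x$ is $\lesssim\sigma^2/x^2$. Use this for $x\ge n^{-1/2}$, and use the volume bound for smaller $x$. This gives $\mathcal I(\mathcal B)^2\lesssim m+\sigma^2\log^2N$.

Apply Lemma 2 with $D=m+n$ and $t=\log(C/\delta)$. Since $\sqrt{n\log N/N}\le\varepsilon$, the stated bound follows. ∎

### C.4 Proof of Proposition 2

Take the linear factors $u(v^\top x+b)$ with $\theta=\frac12(u^2+|v|^2+b^2/4)$, so that $\beta=\frac14$. Networks are the functions $f=w^\top x+b$, and their least regularizer is $\Omega(f)=(|w|^2+b^2/4)^{1/2}$. Let
$$X\sim N(0,I_n),\qquad Y=\tfrac32\lambda+\xi,\qquad\ell(y,z)=\tfrac\lambda2z^2-yz,$$
where $\xi\sim N(0,1)$ is independent of $X$. Direct minimization gives $f^*\equiv1$ and $h\equiv\frac12$.

Put $\zeta=P_N[(Y-\lambda)X]$. Given the labels, $\zeta$ is a centered Gaussian vector with covariance $N^{-1}P_N(Y-\lambda)^2\,I$. For $n\ge C$ and $N\ge Cn$, standard Gaussian concentration shows that, with probability at least $0.9$,
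$$\tfrac12I\preceq P_N\tilde X\tilde X^\top\preceq2I,\qquad|\zeta|^2\ge cn/N,\qquad|P_NY\tilde X|\lesssim\lambda+\sqrt{n/N}\lesssim\lambda.$$
Also, $G(f^*)=P_N\xi$ is nonnegative with probability $\frac12$. Work on the intersection of these events, and let $\hat f=\hat w^\top x+\hat b$ be a global minimizer.

Since $\mathsf C_{\mu_N}(\hat f)\le\mathsf C_{\mu_N}(0)=0$, we have $\frac\lambda4|(\hat w,\hat b)|^2\le C\lambda|(\hat w,\hat b)|$. Hence $\Theta=\Omega(\hat f)\lesssim1$.

For any $w$,
$$\mathsf C_{\mu_N}(w^\top x+1)-\mathsf C_{\mu_N}(f^*)\le-\zeta^\top w+2\lambda|w|^2.$$
Choosing $w=\zeta/(4\lambda)$ and using the minimality of $\hat f$ and of $f^*$ gives
$$G(\hat f)=G(f^*)+\big[\mathsf C_\mu(\hat f)-\mathsf C_\mu(f^*)\big]+\big[\mathsf C_{\mu_N}(f^*)-\mathsf C_{\mu_N}(\hat f)\big]\ge\frac{|\zeta|^2}{8\lambda}\ge\frac{cn}{8\lambda N}.\qquad∎$$
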